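# Adaptive Subsystem-Based Control with Minimal Communication for Strict-Feedback Form Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many signals the modules of a controller must exchange, in the worst case, to make an *n*th-order strict-feedback form (SFF) system track a reference. The system is smooth, linear in unknown constant parameters, and has known control directions. Each subsystem may be driven by signals available only to its own module; these signals and the reference have $n+1$ bounded derivatives. We construct a smooth, time-invariant adaptive state feedback such that 1) all signals are bounded and the tracking error tends to zero from every initial state, 2) each module is designed from its own subsystem model alone, and 3) for models built from elementary functions, evaluation costs $O(n^2)$ times that of the model. The number of real signals crossing each cut is an explicit function of the dependency pattern. For every pattern, there is a plant on which no smooth finite-dimensional controller can use fewer, even with known parameters, full state measurement and two-way communication. We also show that the classical tuning-functions law cannot in general be evaluated with polynomially many operations unless VP = VNP.

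**Index Terms:** Adaptive control, modular control, global tracking, communication complexity, backstepping.

## I. Introduction

*Adaptive backstepping* [1] solves the global tracking problem for SFF systems. Each step differentiates the preceding one, so it needs all the preceding models, and its expressions grow rapidly with the order $n$. *Dynamic surface control* [2] and *command filtering* [3] counter this "explosion of complexity" with filters. Their guarantees depend on sufficiently fast filters and generally leave a residual error. *Prescribed performance control* [4] is simple and model-free, but confines the error to a band. Its recent asymptotic version [5] treats an integrator chain with uncertainty in the last equation, using a signum term and conditions on the gains.

Koivumäki et al. [6], building on *virtual decomposition control* [7], put forward a more demanding program called *subsystem-based control* (SBC). Every subsystem (SS) should have its own module, a local *virtual stability* test should imply global convergence, and the design should remain manageable for large $n$. Their modules, however, use the derivatives of the fictitious controls. Already $\dot x_{2\rm d}$ contains $\dot x_1$, which cannot be computed from the state when the parameters are unknown. The input contains derivatives of $x_1$ up to order $n-1$. This leaves open whether the program can be carried out by state feedback, and what the modules must then tell each other.

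We answer both questions for smooth, linearly parameterized systems with known control directions. Theorem IV.1 gives a modular state feedback with global asymptotic tracking and polynomial cost. Theorem V.1 shows that its communication is exactly optimal among smooth finite-dimensional controllers, at every cut, in the worst case over plants with the given dependency pattern. In this sense, unknown parameters and ignorance of the other SS models cost no additional signal. Theorem V.2 turns the explosion of complexity of the tuning-functions design into a conditional lower bound.

Several ingredients are borrowed: normalized estimation [8], a Bregman-type update that keeps an estimate positive [9], feedforward along desired trajectories [10], dynamic gains [11], and small-gain reasoning [12]. The main new design step is a command filter whose error stays bounded however fast its bandwidth grows (Lemma IV.2). The communication bound extends Abelson's mixed-derivative argument [13] from static computation to modules with memory that need only be asymptotically correct. Communication measured in bits [14] and linear design with limited model information [15] are related but different problems.

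Section II states the problem, Section III gives the controller, and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes.

## II. The Control Problem

For $n\ge2$ and $k\in\{1,\dots,n\}$, let SS$_k$ be

$$\theta_{k1}\dot x_k=\sum_{\zeta=2}^{p_k}\theta_{k\zeta}\gamma_{k\zeta}(\mathbf x_k,d_k)+g_k(\mathbf x_k,d_k)x_{k+1},\qquad x_{n+1}=u. \tag{1}$$

Here $\mathbf x_k=(x_j)_{j\in I_k}$, and the sets $I_k$, with $k\in I_k\subseteq\{1,\dots,k\}$, form the *dependency pattern*. The functions $\gamma_{k\zeta}$ and $g_k$ are $C^\infty$, and $g_k$ has no zeros. The constant parameters are unknown, except that $\theta_{k1}>0$.

The vector $d_k(t)$ is a *local signal*, such as a scheduled load, and represents explicit time dependence. Omitting it and taking $I_k=\{1,\dots,k\}$ gives the system equations of [6]. The reference is $x_{1\rm d}$, and $e_1=x_{1\rm d}-x_1$.

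**Definition II.1.** A *distributed controller* consists of an integer $R$ and $n$ modules with finite-dimensional Euclidean states. Module $k$ may read

- its own state and the plant state;
- the derivatives of orders $0,\dots,R$ of $d_k$, and also of $x_{1\rm d}$ if $k=1$;
- the *messages*, i.e., real scalar signals, sent to it.

Its state derivative, its outgoing messages and, for $k=n$, the input $u$ are $C^\infty$ functions of these data. The messages can be ordered so that each depends only on earlier ones. For $k<n$, the *width* $w_k$ is the number of messages that cross, in either direction, between modules $1,\dots,k$ and modules $k+1,\dots,n$.

**Definition II.2.** The signals $x_{1\rm d},d_1,\dots,d_n$ are *admissible* if they are $C^\infty$ with bounded derivatives of orders $0,\dots,R$. The controller *tracks* from a closed-loop initial state if, for all admissible signals, the solution exists and is bounded on $[0,\infty)$ and $e_1(t)\to0$.

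We will show that the smallest width sufficient for every plant with a given pattern is

$$c_k=1+|J_k|,\qquad J_k=\{j\le k:\ j\in I_i\text{ for some }i\text{ with }k<i<n\}. \tag{2}$$

For example, $c_k=1$ if all $I_i=\{i\}$. For the full pattern, $c_k=k+1$ when $k\le n-2$, and $c_{n-1}=1$.

## III. The Proposed Control Method

We describe module $k$ and drop the index $k$ from its internal variables. Put $m=n-k$, $D=d/dt$, $\theta=(\theta_{k1},\dots,\theta_{kp_k})^T$ and $\mathcal N(a,b,\dots)=(1+|a|^2+|b|^2+\cdots)^{1/2}$. With the regressor

$$Y(\mathbf a,b)=\frac{\big[\,b,\ -\gamma_{k2}(\mathbf a,d_k),\ \dots,\ -\gamma_{kp_k}(\mathbf a,d_k)\big]}{g_k(\mathbf a,d_k)},$$

equation (1) reads $x_{k+1}=Y(\mathbf x_k,\dot x_k)\theta$.

### A. The Interface Between Modules

Module $k$ generates a desired value $x_{(k+1)\rm d}$, where $x_{(n+1)\rm d}=u$. Let $e_j=x_{j\rm d}-x_j$, so that $e_{n+1}=0$. A desired value and its derivatives are encoded in the single signal

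$$v_j=(D+1)^{n-j+1}x_{j\rm d}. \tag{3}$$

Module 1 forms $v_1$ from the reference. Module $k$ forms $v_{k+1}$ without differentiation, by (9) below.

Module $k<n$ uses $v_j$ for $j\in I_k$, while module $n$ uses only $v_n$. For each signal that it uses, a module runs the filter

$$(D+1)^{n-j+1}y_j=v_j \tag{4}$$

with states $y_j,\dots,y_j^{(n-j)}$. By (3), $y_j-x_{j\rm d}$ solves a stable homogeneous equation, so it is bounded and decays to zero. Module $n$ sets $y_j=x_j$ for $j<n$. With $\mathbf y=(y_j)_{j\in I_k}$, define

$$\Psi=Y(\mathbf y,\dot y_k),\qquad \Phi=Y(\mathbf x_k,\dot y_k).$$

The derivatives $\Psi^{(0)},\dots,\Psi^{(m)}$ are known smooth functions of the states of (4), of $v_k$, and of $d_k,\dots,d_k^{(m)}$.

### B. The Parameter Estimator

With $\gamma_{k\zeta}$ and $g_k$ evaluated at $(\mathbf x_k,d_k)$, let

$$\dot\phi_1=x_k-\phi_1,\qquad \dot\phi_\zeta=-\phi_\zeta-\gamma_{k\zeta}\ \ (\zeta\ge2),\qquad \dot\psi=-\psi+g_kx_{k+1}, \tag{5}$$

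and put $W=[x_k-\phi_1,\phi_2,\dots,\phi_{p_k}]$. The estimate is

$$\hat\theta=(e^{\eta_1},\eta_2,\dots,\eta_{p_k})^T,\qquad \dot\eta=\frac{W^T\varepsilon}{\mathcal N(W)^2},\qquad \varepsilon=\psi-W\hat\theta. \tag{6}$$

### C. Adaptive Subsystem-Based Control

The sign of $g_k$ is constant. Define

$$z=\operatorname{sign}(g_k)(y_k-x_k),\qquad G=|g_k(\mathbf x_k,d_k)|,\qquad h=(\Phi-\Psi)\hat\theta. \tag{7}$$

The command filter has states $\omega_0,\dots,\omega_{m-1}$ with $\dot\omega_i=\omega_{i+1}$. Its input $\omega_m$ is the solution of

$$\sum_{j=0}^m\binom mj\mu^{-j}\big(\omega_j-\Psi^{(j)}\hat\theta\big)=\lambda z, \tag{8}$$

and its outputs are

$$x_{(k+1)\rm d}=\omega_0,\qquad v_{k+1}=\sum_{j=0}^m\binom mj\omega_j. \tag{9}$$

For $k=n$, this reduces to $u=\Psi\hat\theta+\lambda z$, and $\mu$ is omitted.

Let $S(s)=se^{-1/s}$ for $s>0$ and $S(s)=0$ otherwise. This function is smooth and nondecreasing, and $S(s)\ge s-1$. The gain $\lambda$ and the bandwidth $\mu$ obey

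$$\dot\lambda=\lambda^2G\Big[S\big(\mathcal N(\Phi,\Psi)+8-\lambda\big)+S\big(64|I_k|h^2-\lambda^2|\mathbf x_k-\mathbf y|^2\big)\Big], \tag{10}$$

$$\dot\mu=\mu^2S\big(B+1-\sqrt\mu\big), \tag{11}$$

where

$$B=\lambda G\,\mathcal N(\Phi,x_{k+1})+\mathcal N\big(\dot\lambda z,\Psi,\dots,\Psi^{(m-1)}\big)+6m\lambda G/\hat\theta_1 .$$

The state variables are $\ln\lambda$ and $\ln\mu$, so the controller satisfies Definition II.1.

**Remark III.1.** The module measures only the states in its own equation, namely $\mathbf x_k$ and $x_{k+1}$. Its design uses only $\gamma_{k\zeta}$, $g_k$, $I_k$, $k$ and $n$. Replacing an SS by another with the same $I_k$ leaves every other module unchanged. No parameter bounds or excitation conditions are needed.

## IV. Stability Analysis

Fix admissible signals with $R=n+1$ and a maximal closed-loop solution on $[0,T)$. Boundedness refers to this interval. For $T=\infty$, write $\overline f=\limsup_{t\to\infty}|f(t)|$. The following replaces the Lyapunov-based notion of virtual stability in [6].

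**Definition IV.1.** Module $k$ is *virtually stable* if the following hold along every such solution.

- **V1.** If $e_{k+1}$ is bounded, so is $e_k$.
- **V2.** If $e_{k+1}$ and all $x_j,v_j$ with $j\le k$ are bounded, so are the module state, $x_{(k+1)\rm d}$ and $v_{k+1}$.
- **V3.** If $T=\infty$ and the closed-loop state is bounded, then $\overline{e_k}\le\frac12\max_j\overline{e_j}$.

**Lemma IV.1.** The signals $\eta$, $\hat\theta$ and $\dot{\hat\theta}$ are bounded. Under the hypothesis of V3, also $\dot{\hat\theta}\to0$ and $x_{k+1}-Y(\mathbf x_k,\dot x_k)\hat\theta\to0$.

*Proof:* See Appendix A.

Define the filter errors

$$q_i=\sum_{j=0}^i\binom ij\mu^{-j}\big(\omega_j-\Psi^{(j)}\hat\theta\big)-\lambda z,\qquad 0\le i\le m. \tag{12}$$

Then $q_m=0$ by (8). From (1), (7) and (9),

$$\theta_{k1}\dot z=G(\Phi\theta-x_{k+1}),\qquad x_{k+1}=\Psi\hat\theta+\lambda z+q_0-e_{k+1}. \tag{13}$$

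Differentiate (12), using $\binom{i+1}j-\binom ij=\binom i{j-1}$ and $j\binom ij=i\big[\binom ij-\binom{i-1}j\big]$. For $0\le i<m$, this gives

$$\dot q_i=\mu(q_{i+1}-q_i)+i\frac{\dot\mu}{\mu}(q_{i-1}-q_i)+\Delta_i, \tag{14}$$

$$\Delta_i=-\lambda\dot z-\dot\lambda z-\sum_{j=0}^i\binom ij\mu^{-j}\Psi^{(j)}\dot{\hat\theta},$$

where the middle term of (14) is absent for $i=0$.

**Lemma IV.2.** The errors $q_0,\dots,q_m$ are bounded.

*Proof:* See Appendix A.

**Remark IV.1.** Lemma IV.2 assumes no bound on the plant state or the gains. In the coordinates (12), raising the bandwidth only moves each $q_i$ toward $q_{i-1}$. Moreover, the factor $\mu^2$ in (11) makes any shortfall of $\sqrt\mu$ below $B$ integrable. Thus $B$ never has to be differentiated, which removes the recursion of backstepping.

**Lemma IV.3.** The module (4)–(11) is virtually stable.

*Proof:* See Appendix A.

To count operations, a *program* will mean a straight-line program built from real constants, $+$, $\times$ and univariate functions, each applied inside an open set where it is smooth. Its length includes its inputs and outputs. It is *elementary* if the functions are $1/(\cdot)$, $\sqrt{\cdot}$, $\exp$, $\ln$, $\sin$ and $\cos$.

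**Theorem IV.1.** For every system (1) satisfying the assumptions of Section II, the controller (3)–(11), with $R=n+1$, has the following properties.

1. It tracks from every initial state. The input and the messages are bounded, and $e_k(t)\to0$ for all $k$.
2. Its widths are $w_k=c_k$ for all $k<n$, and all messages travel toward larger indices.
3. If the functions of SS$_k$ have an elementary program of length $L_k$, the whole controller has a program of length $O\big(n^2\sum_kL_k\big)$ that uses only elementary functions and $S$.

*Proof:* Since $e_{n+1}=0$, applying V1 for $k=n,\dots,1$ bounds every $e_k$. Hence $x_1$ is bounded, as is $v_1$. If $x_j,v_j$ are bounded for $j\le k$, then V2 bounds the state of module $k$, $v_{k+1}$ and $x_{k+1}=x_{(k+1)\rm d}-e_{k+1}$. By induction all signals are bounded, so $T=\infty$. Now V3 gives $\max_k\overline{e_k}\le\frac12\max_k\overline{e_k}$, which proves 1).

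The messages crossing cut $k$ are $v_{k+1}$ and the $v_j$ with $j\in J_k$. This proves 2).

Taylor arithmetic [16, Ch. 13] propagates derivatives up to order $m$ through an elementary operation in $O((m+1)^2)$ operations. It therefore yields $\Psi,\dots,\Psi^{(m)}$ in $O(n^2L_k)$ operations. The rest of module $k$ takes $O(nL_k)$ operations, which proves 3). ∎

## V. Lower Bounds

### A. Communication Between Modules

For a given pattern, consider the following member of the class (1), which has no unknown parameters:

$$\dot x_i=x_{i+1}+d_{i0}+\sum_{j\in I_i}d_{ij}x_j,\qquad i=1,\dots,n. \tag{15}$$

Fix $k<n$. For each $j\in J_k$, choose $i(j)$ with $k<i(j)<n$ and $j\in I_{i(j)}$. Put $s_j=n-i(j)$ and $s_{k+1}=n-k$. All these integers are positive.

Given functions $a=(a_j)_{j\in J_k\cup\{k+1\}}$ and $b=(b_j)_{j\in J_k}$, set $a_j=0$ for the remaining $j\le k$, and apply

$$x_{1\rm d}=a_1,\qquad d_{i0}=\dot a_i-a_{i+1}\ \ (i\le k),\qquad d_{i(j)j}=b_j\ \ (j\in J_k). \tag{16}$$

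All other local signals are zero. The external data of the *upstream* modules $1,\dots,k$ then involve only $a$, and those of the *downstream* modules involve only $b$.

If $e_1\equiv0$ on an interval, then (15) gives $x_l=a_l$ for $l\le k+1$, and

$$x_l=a_{k+1}^{(l-k-1)}-\sum_{j\in J_k,\ i(j)<l}(b_ja_j)^{(l-1-i(j))},\qquad k+1\le l\le n+1. \tag{17}$$

The first lemma converts asymptotic tracking into exact tracking.

**Lemma V.1.** Suppose a distributed controller for (15) tracks from some initial state. Then there are a state $X_*$ and $\tau\in(0,1)$ with the following property. For all $a,b\in C_c^\infty(0,1)$ and all sufficiently small $|\epsilon_1|,|\epsilon_2|$, the solution from $X_*$ driven by $(\epsilon_1a,\epsilon_2b)$ exists on $[0,\tau]$ and satisfies $e_1\equiv0$.

*Proof:* See Appendix B.

The second is a form of the structure algorithm [17]. A *linear system* on an open interval means

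$$\dot\xi=\mathbf A\xi+\sum_{i=0}^\varrho\mathbf B_iy^{(i)},\qquad o=\mathbf C\xi+\sum_{i=0}^\varrho\mathbf F_iy^{(i)},$$

with coefficients smooth in $t$. Inputs and states are smooth, vanish near the left endpoint, and are extended by zero to the left. The system is *proper* if $\varrho=0$, and $\mathbf F_0$ is then its *feedthrough*.

**Lemma V.2.** For a linear system with $p$ inputs and $w$ outputs, there is a proper linear system $f\mapsto y$ on a subinterval such that every resulting $y$ gives $o\equiv0$ there. Its feedthrough has full column rank, at least $p-w$, at every time.

*Proof:* See Appendix B.

**Theorem V.1.** Every distributed controller for (15) that tracks from at least one initial state has $w_k\ge c_k$ for all $k<n$. Hence $c_k$ is exactly the smallest width that suffices for all plants (1) with the given pattern.

*Proof:* Let $M^+$ be the $w^+$ messages crossing cut $k$ from upstream to downstream, and $M^-$ the $w^-$ messages crossing back. For the solutions in Lemma V.1, let $\partial_1,\partial_2,\partial_{12}$ denote derivatives in $\epsilon_1,\epsilon_2$ at zero. The first variations $\partial_1$ and $\partial_2$ depend only on $a$ and on $b$, respectively.

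*Step 1: Signals that the messages do not reveal.* Put $\alpha=(a_j^{(s_j)})_j$, a vector with $c_k$ components. The variational equations, together with integrator chains from $\alpha$ to $a$, make $\alpha\mapsto\partial_1M^+$ and $b\mapsto\partial_2M^-$ linear systems on $(0,\tau)$.

Apply Lemma V.2 to the first, and then to the second on the resulting subinterval. On a common interval $\mathcal T$ we obtain proper systems generating $\alpha$ and $b$, whose feedthroughs satisfy

$$\operatorname{rank}\mathbf K_1\ge c_k-w^+,\qquad \operatorname{rank}\mathbf K_2\ge c_k-1-w^-. \tag{18}$$

Fix $t_*\in\mathcal T$ and work on $[0,t_*]$. By causality, the generated $a$ and $b$ may be smoothly cut off after $t_*$. They satisfy $\partial_1M^+=0$ and $\partial_2M^-=0$.

*Step 2: What tracking requires.* Fix a generated $b$ and let the generated $a$ vary. Put
$$\|a\|=\max_j\max_{0\le i<s_j}\sup_{[0,t_*]}|a_j^{(i)}|.$$
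Implied constants below may depend on $b$, but not on $a$. For $x=(x_1,\dots,x_n)$, equation (17) gives $\partial_2x=0$ and $\partial_1x,\partial_{12}x=O(\|a\|)$. It also gives

$$\partial_1u=\alpha_{k+1},\qquad \partial_{12}u=-\sum_{j\in J_k}b_j\alpha_j+O(\|a\|). \tag{19}$$

*Step 3: What the controller can produce.* The downstream modules are driven by $x$, $M^+$ and derivatives of $b$. The $\partial_1$-variations of these inputs are $O(\|a\|)$, zero and zero. By Gronwall's inequality, $\partial_1$ of every downstream variable is $O(\|a\|)$.

The upstream modules are driven by $x$, $M^-$ and derivatives of $a$. All their $\partial_2$-variations vanish, so $\partial_2$ of every upstream variable is zero.

Each state derivative, each message and $u$ has the form $H(Z)$, where $Z$ collects what the module reads. Its mixed variation is

$$H'(Z)\,\partial_{12}Z+H''(Z)[\partial_1Z,\partial_2Z].$$

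The second term is zero upstream and $O(\|a\|)$ downstream. The external data have zero mixed variation, and $\partial_{12}x=O(\|a\|)$. Eliminating the messages in their given order and applying Gronwall's inequality again, we obtain

$$\partial_1u=O(\|a\|),\qquad \partial_{12}u=O(\|a\|). \tag{20}$$

*Step 4: High frequencies.* Drive the generator of $\alpha$ by $f=\varphi(t)\cos(\Omega(t-t_*))f_0$, where $\varphi\in C_c^\infty(\mathcal T)$, $\varphi(t_*)=1$ and $f_0$ is any constant vector. As $\Omega\to\infty$, integration by parts shows that the generator state tends to zero uniformly. Thus $\alpha=\mathbf K_1f+o(1)$, so $\|a\|\to0$ and $\alpha(t_*)\to\mathbf K_1(t_*)f_0$.

Compare (19) and (20). Every vector in the range of $\mathbf K_1(t_*)$ has zero component of index $k+1$, and its remaining part is orthogonal to $b(t_*)$. The same oscillating inputs, applied to the generator of $b$, make $b(t_*)$ approach any vector in the range of $\mathbf K_2(t_*)$.

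The two ranges are therefore orthogonal subspaces of $\mathbb R^{c_k-1}$. By (18), $2c_k-1-w^+-w^-\le c_k-1$, which is $w_k\ge c_k$. The last assertion follows from Theorem IV.1. ∎

**Remark V.1.** The bound is a worst-case statement, and its proof uses the local signals. A particular plant, such as a known autonomous one, may need fewer messages.

### B. The Explosion of Complexity in Adaptive Backstepping

Notation in this subsection is local. For $\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i)^T\theta$, consider the tuning-functions regulator [1, Ch. 4] with unit gains and zero reference. It is $u=\alpha_n$, where $\alpha_0=z_0=0$, $\partial_j=\partial/\partial x_j$, $P_i=\nabla_{\hat\theta}\alpha_i$, and

$$z_i=x_i-\alpha_{i-1},\qquad \mathbf w_i=\varphi_i-\sum_{j<i}(\partial_j\alpha_{i-1})\varphi_j,\qquad \vartheta_i=\hat\theta-\sum_{j=1}^iP_{j-1}z_j,$$

$$\alpha_i=-z_{i-1}-z_i+\sum_{j<i}(\partial_j\alpha_{i-1})x_{j+1}+P_{i-1}^T\sum_{j<i}\mathbf w_jz_j-\mathbf w_i^T\vartheta_i. \tag{21}$$

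By Valiant's theorem [18], the permanent has polynomial-size arithmetic circuits over $\mathbb R$ only if VP = VNP over $\mathbb R$.

**Theorem V.2.** For every $r\ge2$, there is such a plant of order $n=2r$ whose regressors are constant, except for one entry equal to

$$F=\prod_{i=1}^r\sum_{j=1}^rd_{ij}x_j,$$

with the following property. Any program of length $s$ that computes $\alpha_n$ from $x$, $\hat\theta$ and the known constants $d_{ij}$ yields an arithmetic circuit of size $O(r^3s)$ for the $r\times r$ permanent. Thus $s$ is not polynomially bounded unless VP = VNP.

*Proof:* Let $\mathbf e_0,\dots,\mathbf e_r$ be the standard basis of $\mathbb R^{r+1}$. Take $\varphi_j=\mathbf e_j$ for $j<r$ and $\varphi_r=\mathbf e_r+F\mathbf e_0$. Replace $F$ by $\epsilon F$ and expand (21) in $\epsilon$.

At order zero, the $\alpha_i$ are linear in $(x,\hat\theta)$, and the $P_i,\mathbf w_i$ are constant. Also, $P_i$ equals $-\mathbf H_i\varphi_i$ plus terms independent of $\varphi_i$, where $\mathbf H_i=\mathbf I+\sum_{j\le i}P_{j-1}P_{j-1}^T$ is invertible. We can therefore choose the remaining regressors successively so that $P_{r+l}=\mathbf e_l-\mathbf e_{l+1}$ for $1\le l<r$. Set $\varphi_{2r}=0$.

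Still at order zero, choose an evaluation point with $x_1=\dots=x_{r+1}=0$. There $\vartheta_{r+1}=\mathbf H_{r+1}\hat\theta$. Choose $\hat\theta$ so that $\vartheta_{r+1}=\mathbf e_0+\mathbf e_1$, and choose the other states so that $z_i=1$ for $i\ge r+2$. Then $\vartheta_{r+l}=\mathbf e_0+\mathbf e_l$ for $1\le l\le r$. Since $P_i^T\mathbf e_0=0$ for $i\le r$, we also have $\hat\theta_0=1$.

Let $\delta\alpha_i$ be the coefficient of $\epsilon$ in $\alpha_i$, and let $\mathfrak m$ be the ideal generated by $x_1,\dots,x_r$. We have $\delta\alpha_i=0$ for $i<r$ and $\delta\alpha_r=-\hat\theta_0F\in\mathfrak m^r$. Only $\partial_1,\dots,\partial_r$ can lower the order of vanishing in $\mathfrak m$, and each lowers it by at most one. Induction in (21) gives $\delta\alpha_{r+l}\in\mathfrak m^{r-l}$ and

$$\delta\alpha_{r+l}\equiv\sum_{j\le r}\big(x_{j+1}+\mathbf e_j^T\vartheta_{r+l}\big)\,\partial_j\delta\alpha_{r+l-1}\pmod{\mathfrak m^{r-l+1}},$$

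with $\vartheta_{r+l}$ taken at order zero. Indeed, every other term is a multiple of $F$, of $\delta\alpha_{r+l-1}$ or its derivative in another variable, or of an earlier $\delta\alpha_i$ differentiated at most once.

At the chosen point, the operator on the right is $\partial_l$, and only terms in which all $r$ derivatives fall on $F$ survive. Hence

$$\delta\alpha_{2r}=-\partial_1\cdots\partial_rF=-\operatorname{per}(d).$$

Run the program at this point with $d$ replaced by $td$, so that $\epsilon=t^r$. At $t=0$, every intermediate value is a real constant. Replace each univariate function by its Taylor polynomial of degree $r$ at that constant, and compute modulo $t^{r+1}$. This takes $O(r^3)$ additions and multiplications per operation. The coefficient of $t^r$ in the output is $-\operatorname{per}(d)$. ∎

**Remark V.2.** These plants belong to (1), with $\sum_kL_k=O(n^2)$. Theorem IV.1 therefore controls them with $O(n^4)$ operations. Theorem V.2 concerns the exact law (21), however it is rewritten, and not every variant of backstepping.

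## VI. Conclusions

For the smooth, linearly parameterized systems (1), modular design, global asymptotic tracking and polynomial cost for elementary models can be achieved together by smooth state feedback. The worst-case communication across cut $k$ is exactly $c_k$ real signals. The results concern boundedness and convergence with exact measurements. They give no bounds on transients or on the final gains. Since the gains never decrease, persistent measurement noise would call for a modified design.

## Appendix A: Proofs of Lemmas IV.1–IV.3

The symbol $C$ denotes positive constants that may depend on the solution. The closed-loop vector field is smooth in the state and in external derivatives of order at most $n$. Under the hypothesis of V3, the state therefore has bounded first and second derivatives. In that case $G$ and $\hat\theta_1$ are also bounded away from zero.

*Proof of Lemma IV.1:* By (5), $\dot W=-W+g_kY(\mathbf x_k,\dot x_k)$. Hence $\psi-W\theta=\varepsilon_0e^{-t}$ for a constant $\varepsilon_0$. Because $\theta_{k1}>0$, the function

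$$V=e^{\eta_1}-\theta_{k1}\eta_1+\tfrac12\sum_{\zeta\ge2}(\eta_\zeta-\theta_{k\zeta})^2$$

has compact sublevel sets. Its gradient is $\hat\theta-\theta$, so

$$\dot V=\frac{(\varepsilon_0e^{-t}-\varepsilon)\varepsilon}{\mathcal N(W)^2}\le-\frac{\varepsilon^2}{2\mathcal N(W)^2}+\frac{\varepsilon_0^2e^{-2t}}2 .$$

Thus $\eta$ and $\hat\theta$ are bounded, and $\varepsilon/\mathcal N(W)$ is square integrable. Since $|\varepsilon|\le C\mathcal N(W)$, the derivative $\dot{\hat\theta}$ is bounded.

Under the hypothesis of V3, $\varepsilon\in L_2$, and $\dot\varepsilon,\ddot\varepsilon$ are bounded. Barbalat's lemma gives $\varepsilon\to0$ and then $\dot\varepsilon\to0$. Hence $\dot{\hat\theta}\to0$. The last claim follows from

$$\dot\varepsilon=-\varepsilon+g_k\big(x_{k+1}-Y(\mathbf x_k,\dot x_k)\hat\theta\big)-W\dot{\hat\theta}.\qquad∎$$

*Proof of Lemma IV.2:* The case $m=0$ is trivial. Otherwise, (13) gives $|\dot z|\le CG\,\mathcal N(\Phi,x_{k+1})$. Using $\mu\ge\mu(0)$, Lemma IV.1 and $S(s)\ge s-1$, we obtain

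$$|\Delta_i|\le CB\le C\big(\sqrt\mu+\dot\mu/\mu^2\big).$$

With this constant $C$, define for $0\le i\le m$

$$Q_i=\max_l|q_l(0)|+C\left[\frac{2m}{\sqrt{\mu(0)}}-\frac{m+i}{\sqrt\mu}+\frac1{\mu(0)}-\frac1\mu\right].$$

The bracket is nonnegative and bounded. For $i<m$,

$$\dot Q_i-\mu(Q_{i+1}-Q_i)-i\frac{\dot\mu}\mu(Q_{i-1}-Q_i)=C\left[\sqrt\mu+\frac{\dot\mu}{\mu^2}+\frac{(m-i)\dot\mu}{2\mu^{3/2}}\right]\ge|\Delta_i|.$$

Also $Q_m\ge0=q_m$. By (14), each vector $(Q_i\pm q_i)_{i<m}$ solves a linear system with nonnegative off-diagonal coefficients, forcing and initial values. Such a solution stays nonnegative, so $|q_i|\le Q_i$. ∎

*Proof of Lemma IV.3:*

*V1.* By (13), $\theta_{k1}\dot z=G(-\lambda z+\delta)$ with $\delta=\Phi\theta-\Psi\hat\theta-q_0+e_{k+1}$. Lemmas IV.1 and IV.2 give $|\delta|\le C\mathcal N(\Phi,\Psi)$. Equation (10) gives $G\,\mathcal N(\Phi,\Psi)\le G\lambda+\dot\lambda/\lambda^2$. Therefore $\theta_{k1}D|z|\le C\dot\lambda/\lambda^2$ whenever $|z|>C$, and

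$$|z|\le\max\{|z(0)|,C\}+\frac{C}{\theta_{k1}\lambda(0)}.$$

Since $y_k-x_{k\rm d}$ is bounded, so is $e_k$.

*V2.* The states of (4) are bounded. So are $z$, $G$, $\Phi$ and $\Psi,\dots,\Psi^{(m)}$. Smoothness of $Y$ gives $|h|\le C|\mathbf x_k-\mathbf y|$. Both terms in (10) thus vanish once $\lambda$ exceeds a constant, so $\lambda$ and $\dot\lambda$ are bounded.

By (13) and Lemma IV.2, $x_{k+1}$ is bounded. This bounds the states of (5) and the signal $B$. By (11), $\mu$ is bounded. Both gains are nondecreasing, so their logarithms are bounded too. Finally, solving (12) successively for $\omega_0,\dots,\omega_m$ bounds these variables and the outputs (9).

*V3.* Put $E=\max_j\overline{e_j}$ and $\rho=G/\hat\theta_1$. Then $\overline z=\overline{e_k}\le E$ and $\overline{\mathbf x_k-\mathbf y}\le\sqrt{|I_k|}\,E$.

The gains increase to limits $\lambda_*,\mu_*$, and their derivatives tend to zero by Barbalat's lemma. Each argument of $S$ in (10) and (11) therefore has a nonpositive upper limit. It follows that

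$$\lambda_*\ge8,\qquad \overline h\le\lambda_*E/8,\qquad \mu_*\ge6m\lambda_*\overline\rho\ \ \text{ if }m\ge1.$$

In particular, $\overline h+\overline{e_{k+1}}\le\lambda_*E/4$.

The definition of $Y$ gives $\dot z=\rho\big(\Phi\hat\theta-Y(\mathbf x_k,\dot x_k)\hat\theta\big)$. By Lemma IV.1 and (13),

$$\dot z=\rho\,(-\lambda_*z+h+e_{k+1}-q_0)+o(1).$$

Since $\rho$ is bounded away from zero,

$$\lambda_*\overline z\le\tfrac14\lambda_*E+\overline{q_0},\qquad \overline{\dot z}\le\overline\rho\,\big(\tfrac54\lambda_*E+\overline{q_0}\big). \tag{22}$$

If $m\ge1$, equation (14) becomes $\dot q_i=\mu_*(q_{i+1}-q_i)-\lambda_*\dot z+o(1)$. Hence $\overline{q_i}\le\overline{q_{i+1}}+\lambda_*\overline{\dot z}/\mu_*$. Summing over $i$ and using $q_m=0$ gives

$$\overline{q_0}\le\frac{m\lambda_*}{\mu_*}\,\overline{\dot z}\le\tfrac16\big(\tfrac54\lambda_*E+\overline{q_0}\big).$$

Thus $\overline{q_0}\le\lambda_*E/4$. This also holds for $m=0$, where $q_0=0$. Now (22) gives $\overline z\le E/2$. ∎

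## Appendix B: Proofs of Lemmas V.1 and V.2

*Proof of Lemma V.1:* Let $\mathcal B$ be the set of pairs $(a,b)$ in $C_c^\infty(0,1)$ whose derivatives of orders $0,\dots,R+1$ are bounded by one. Any concatenation of members of $\mathcal B$ on successive unit intervals gives admissible signals (16).

Start at a state $X_0$ from which the controller tracks. Given $X_l$, let $E_l$ be the supremum over $\mathcal B$ of $\min\{1,\max_{[0,1]}|e_1|\}$ for the solution from $X_l$. These solutions exist because they continue an admissible history from $X_0$. Choose a pair attaining at least $E_l/2$, and let $X_{l+1}$ be its final state.

Tracking of the infinite concatenation implies that $(X_l)$ is bounded and $E_l\to0$. Let $X_*$ be a cluster point, and choose $\tau$ so that the unforced solution from $X_*$ exists on $[0,\tau]$.

For small $\epsilon_1,\epsilon_2$, the pair $(\epsilon_1a,\epsilon_2b)$ lies in $\mathcal B$, and its solution from $X_*$ exists on $[0,\tau]$. Along a subsequence, this solution is the uniform limit of those from $X_l$, whose errors tend to zero. ∎

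*Proof of Lemma V.2:* For $w=0$ or $p=0$, take $y=f$. Otherwise it suffices to treat $w=1$ and repeat for each output. Indeed, series connections of linear systems are linear systems, and the feedthroughs of proper systems multiply.

Substitutions of the form $\xi\mapsto\xi-\mathbf B_iy^{(i-1)}$, starting with the largest $i$, remove all input derivatives from the state equation. As long as all $\mathbf F_i$ vanish identically, replace $o$ by $\dot o$. This preserves the condition $o\equiv0$, because $o$ starts at zero.

Suppose this process never stops. Then $o^{(i)}=\mathbf C_i\xi$ for all $i$. Take the least $s$ for which $\mathbf C_0,\dots,\mathbf C_s$ are linearly dependent at every time. On some subinterval, $\mathbf C_s$ is a smooth linear combination of its predecessors. There $o$ solves a homogeneous linear equation and so vanishes for every input. Take $y=f$.

Otherwise, after shrinking the interval and reordering the inputs, the highest nonzero coefficient $\mathbf F_\varrho$ has a nowhere vanishing first entry. Choose a smooth $p\times(p-1)$ matrix $\mathbf K$ of full column rank with $\mathbf F_\varrho\mathbf K=0$, and put $y=\mathbf Kf+(\chi,0,\dots,0)^T$. By the Leibniz rule, the equation $o=0$ takes the form

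$$\chi^{(\varrho)}=\sum_{i<\varrho}(\kappa_i\chi+\beta_if)^{(i)}+\tilde{\mathbf C}\xi$$

with smooth coefficients. It is solved by $\chi=\chi_1$, where

$$\dot\chi_l=\chi_{l+1}+\kappa_{\varrho-l}\chi+\beta_{\varrho-l}f\quad(1\le l\le\varrho),\qquad \chi_{\varrho+1}=\tilde{\mathbf C}\xi .$$

Together with the equation for $\xi$, this is a proper system $f\mapsto y$ with feedthrough $\mathbf K$. ∎
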